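# Uniqueness of Non-Unitary Joint Diagonalization with More Sources than Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleinsteuber and Shen determined when a family of complex symmetric and Hermitian matrices has an essentially unique joint diagonalizer. Their mixing matrix is square. We extend their theorem to $m\times r$ mixing matrices with arbitrary $r$. First, we prove a Kruskal-type condition that couples the two kinds of matrices and reduces to their criterion in the square case. Second, for generic parameters, we determine how many sources $s$ symmetric and $h$ Hermitian matrices identify, with relative error at most $9/m$. For $s+h<m$ this number is

$$\frac{s\,m(m+1)+h\,m^2}{2m-2+2s+h}$$

up to an additive absolute constant. For example, two covariance and two pseudo-covariance matrices identify $2m-8$ sources, although either pair alone identifies at most $m$.

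**Index Terms.** Non-unitary joint diagonalization, underdetermined Blind Source Separation (BSS), non-circular sources, Kruskal's theorem, generic identifiability.

## 1 Introduction

Many methods for Blind Source Separation (BSS) estimate the mixing matrix from statistics that are diagonal in the coordinates of the sources. For complex signals there are two kinds of such statistics. Covariances transform by Hermitian congruence, and pseudo-covariances by transpose congruence.

For an invertible mixing matrix, Kleinsteuber and Shen [1] gave a necessary and sufficient uniqueness condition for any combination of the two kinds. It extends Afsari's condition for real matrices [2] and the condition behind the Strong Uncorrelating Transform (SUT) [3, 4]. It also shows that the two kinds together can identify a mixture that neither identifies alone. We ask what becomes of this effect when sources outnumber sensors: *which rectangular mixing matrices, with how many columns, are determined by $s$ symmetric and $h$ Hermitian matrices?*

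Matrices of one kind form a third-order tensor [5]. Uniqueness can then be certified by Kruskal's theorem [6] and its extensions by Domanov and De Lathauwer [7] and by Lovitz and Petrov [8]. Applied to each kind separately, these criteria do not even recover the SUT. Conditions for coupled decompositions appear in [9, 10]. They concern tensors that share a factor, or several data sets with different mixing matrices.

More is known for generic parameters and matrices of one kind. With $m$ sensors, $h$ Hermitian matrices identify $\min\{h,(m-1)^2\}$ sources [11]. The bound of Strassen [12] and of Bocci, Chiantini and Ottaviani [13, Corollary 6.2] for $m\times m\times h$ tensors falls short of the parameter count by $\max\{m,h\}$. For $s$ symmetric matrices, the dimension of the model is known exactly when $m$ is large compared with $s^3$ [14, 15], and in that range those results are sharper than ours. The general bound of Blomenhofer and Casarotti [16] loses a number of sources of the order of the number of parameters of one source. It requires an irreducible representation, and the space of mixed data is reducible. We know of no published bound that approaches the parameter count for arbitrary combinations of the two kinds.

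This paper treats all such combinations. Theorem 1 is a deterministic criterion containing the theorem of [1]. Theorems 2 and 3, the main results, show that generic uniqueness holds almost up to the parameter count.

Section 2 sets up the problem, and Section 3 states the results. Section 4 applies them to BSS. The theorems are proved in the appendix.

## 2 Underdetermined Complex BSS and Joint Diagonalization

### 2.1 Notations

We write $(\cdot)^{\mathsf T}$, $(\cdot)^{\mathsf H}$ and $\overline{(\cdot)}$ for the transpose, the Hermitian transpose and the complex conjugate. The number of nonzero entries of a vector $x$ is $\|x\|_0$. The group $\mathcal G(r)$ consists of all products of an invertible diagonal matrix and a permutation matrix of size $r$. The Kruskal rank $k_A$ is the largest $k$ such that any $k$ columns of $A$ are linearly independent.

A property holds *generically* if it holds outside a proper real algebraic subset of the parameter space. It then holds almost everywhere.

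### 2.2 The Mixing Model and Its Statistics

Let $x(t)=Ay(t)$, where $y(t)$ consists of $r$ independent complex sources with zero mean, and $A=[a_1,\dots,a_r]\in\mathbb C^{m\times r}$. Then

$$\mathbb E[xx^{\mathsf H}]=A\,\mathbb E[yy^{\mathsf H}]A^{\mathsf H},\qquad \mathbb E[xx^{\mathsf T}]=A\,\mathbb E[yy^{\mathsf T}]A^{\mathsf T},$$

and the middle factors are diagonal. Lagged correlations and slices of cumulant tensors have the same two forms. As in [1], a matrix $A\Omega A^{\mathsf H}$ with complex diagonal $\Omega$ is replaced by the two Hermitian matrices belonging to $\Re\Omega$ and $\Im\Omega$.

### 2.3 A Unified Formulation

Throughout, $m\ge2$ and $p:=s+h\ge2$. The data are

$$C_j=A\Omega_jA^{\mathsf T}\quad(1\le j\le s),\qquad C_j=A\Omega_jA^{\mathsf H}\quad(s<j\le p).\tag{1}$$

Here $\Omega_j=\operatorname{diag}(\omega_{j1},\dots,\omega_{jr})$ is complex for $j\le s$ and real for $j>s$. The coefficients of source $k$ form the vectors

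$$\boldsymbol\omega_k=(\omega_{jk})_{j\le s}\in\mathbb C^s,\qquad \boldsymbol\omega'_k=(\omega_{jk})_{j>s}\in\mathbb R^h.$$

**Definition 1.** The matrix $A$ is *essentially unique* if every $B\in\mathbb C^{m\times r}$ that yields the same data (1), with some diagonal matrices of the same types, lies in $A\,\mathcal G(r)$.

No rank condition is placed on $B$. Zero columns are allowed, so the definition also excludes representations with fewer sources.

## 3 Uniqueness of Underdetermined Joint Diagonalization

Multiplying $a_k$ by a phase rotates $\boldsymbol\omega_k$ and leaves $\boldsymbol\omega_k'$ unchanged. We therefore use a rank that ignores these rotations. For $K\subseteq\{1,\dots,r\}$ put

$$d(K)=\operatorname{rank}[a_k]_{k\in K},\qquad 
\kappa(K)=\min_{\theta\in\mathbb R^K}\operatorname{rank}\begin{bmatrix}e^{\mathrm i\theta_k}\boldsymbol\omega_k\\ \boldsymbol\omega'_k\end{bmatrix}_{k\in K}.$$

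Let $k_\Omega$ be the largest $k\le r$ such that $\kappa(K)=|K|$ whenever $|K|\le k$.

**Theorem 1.**

*(a) The matrix $A$ is essentially unique if every nonempty $K$ satisfies*

$$d(K)+\kappa(K)-|K|\ \ge\ \min\{|K|,\ r-\operatorname{rank}A+2\}.\tag{2}$$

*(b) In particular, $A$ is essentially unique if $2k_A+k_\Omega\ge2r+2$. This is false with $2r+1$ in place of $2r+2$.*

*(c) If $\operatorname{rank}A=r\ge2$, then (2) is also necessary. It then says that there is no pair $k\ne l$ for which*

$$\boldsymbol\omega_k,\boldsymbol\omega_l\text{ are collinear},\qquad \boldsymbol\omega'_k,\boldsymbol\omega'_l\text{ are collinear},\qquad \|\boldsymbol\omega_k\|\|\boldsymbol\omega'_l\|=\|\boldsymbol\omega_l\|\|\boldsymbol\omega'_k\|.\tag{3}$$

For $r=m$, part (c) is the combination of Theorems 1–3 of [1]. The arXiv text of [1, Theorem 3] pairs the four norms differently; (3) is the form that agrees with its proof and with [1, Theorem 2]. For matrices of one kind, (2) is a condition from [7], and (b) is Kruskal's condition.

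We now turn to generic parameters. The data (1) lie in a real vector space of dimension $N$, and each source has $n$ real parameters modulo scaling, where

$$N=s\,m(m+1)+h\,m^2,\qquad n=2m-2+2s+h.$$

Put

$$R(s,h)=N/n,\qquad R^*=\max\{R(s,h),\,R(0,h)\}.$$

The second term matters only above $\binom{m+1}2$ sources, where the symmetric matrices no longer constrain a generic $A$.

**Theorem 2.**

*(a) If $r>R^*$, then generically $A$ is not essentially unique.*

*(b) If $r\le R^*-1-\min\{p,\,2m-2\}$, then generically $A$ is essentially unique.*

With fewer matrices than sensors, the gap between the two parts can be bounded independently of $m$, $s$ and $h$.

**Theorem 3.** *Let $p<m$. Then $R^*=R(s,h)$, and generically $A$ is essentially unique whenever*

$$r\le R(s,h)-\min\{p+1,\,100\}.$$

*If $100\le p<m$, then $r\le R(s,h)-5$ suffices.*

**Corollary 1.** *For all $m,s,h$, generic essential uniqueness holds for $r\le(1-9/m)R^*$ and fails for $r>R^*$.*

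Indeed, $R^*\ge pm^2/(2m-2+2p)$. This is at least $pm/6$ if $p\le 2m-2$, and at least $m^2/3$ otherwise. In both cases $9R^*/m\ge1+\min\{p,2m-2\}$.

**Remark 1.** Theorem 3 needs some restriction on $p$, because of the known behaviour of unbalanced tensors [13, Section 8]. Let $s=0$ and $r=m^2-2m+3$. For generic $A$, the real span $\mathcal E$ of the $a_ka_k^{\mathsf H}$ has codimension $2m-3$. The manifold $\{aa^{\mathsf H}:a\neq0\}$ has dimension $2m-1$. Its tangent space at $a_1a_1^{\mathsf H}$ and the other $r-1$ generic matrices $a_ka_k^{\mathsf H}$ span all Hermitian matrices, so it meets $\mathcal E$ transversally there, in a surface.

Thus the direction of $a_1$ can be moved without changing $\mathcal E$, and $A$ is not essentially unique for any $h$. Since $R(0,h)-r\to2m-3$ as $h\to\infty$, the largest gap $2m-1$ in Theorem 2(b) is optimal to within $2$.

## 4 Applications to Complex BSS

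### 4.1 The Number of Identifiable Non-Circular Sources

Suppose that a covariance and a pseudo-covariance matrix are known in each of $T$ time intervals, so that $s=h=T$. Any values for which each variance exceeds the modulus of the corresponding pseudo-variance can occur. They form an open set of parameters, so Theorems 2 and 3 apply.

**Corollary 2.** *Let $2T<m$ and $R=Tm(2m+1)/(2m-2+3T)$. For almost all mixing matrices and source statistics, these $2T$ matrices determine $A$ up to permutation and scaling if $r\le R-\min\{2T+1,100\}$, and they do not if $r>R$.*

For fixed $T$ and large $m$, the threshold is $Tm+O(1)$. Either kind of matrix alone identifies at most $Tm/2+O(1)$ sources. Non-circularity therefore asymptotically doubles the number of identifiable sources.

**Example 1.** Let $T=2$ and $m\ge5$. Then $R=2m-3+6/(m+2)$, so generic uniqueness holds for $r\le2m-8$ and fails for $r\ge2m-2$. In contrast, $R(2,0)=R(0,2)=m$.

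### 4.2 Identifiability of a Given Mixture

Theorem 1 gives a gain from coupling that does not require a generic $A$.

**Example 2.** Let $p\le r$ and $\boldsymbol\omega_k=\lambda^k\boldsymbol\alpha_k$, where all maximal minors of $[\boldsymbol\alpha_k]_k$ and of $[\boldsymbol\omega'_k]_k$ are nonzero. Expand a $p\times p$ determinant in the definition of $\kappa$ along its first $s$ rows. Exactly one term carries the highest power of $\lambda$, and the phases do not affect the modulus of any term. Hence $k_\Omega=p$ for large $\lambda$.

Every $A$ with $k_A=m$ and $r\le m-1+(s+h)/2$ is then essentially unique. The criteria of [6, 8], applied to either kind separately, require $r\le m-1+\max\{s,h\}/2$.

## 5 Conclusions

The uniqueness theorem of [1] is the square case of a Kruskal-type theorem for mixed congruences. For generic parameters, uniqueness persists almost up to the parameter count, for every combination of symmetric and Hermitian matrices. The exact threshold inside the gaps of Theorems 2 and 3 is not determined here. The results concern identifiability of the mixing matrix and do not provide an efficient algorithm for computing it.

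## Appendix

### A. Proof of Theorem 1

(a) Let $B$ yield the same data. For $x\in\mathbb C^m$ put $z=A^{\mathsf T}x$ and

$$M(x)=[C_1x,\dots,C_sx,\ C_{s+1}\bar x,\dots,C_p\bar x]=\sum_k a_k\begin{bmatrix}z_k\boldsymbol\omega_k\\ \bar z_k\boldsymbol\omega'_k\end{bmatrix}^{\mathsf T}.$$

Let $K$ be the support of $z$. Since $|z_k/\bar z_k|=1$ on $K$, Sylvester's rank inequality gives $\operatorname{rank}M(x)\ge d(K)+\kappa(K)-|K|$. The same expansion for $B$ gives $\operatorname{rank}M(x)\le\|B^{\mathsf T}x\|_0$. Hence

$$\|B^{\mathsf T}x\|_0\ge\min\{\|A^{\mathsf T}x\|_0,\ r-\operatorname{rank}A+2\}.\tag{4}$$

In particular, $B^{\mathsf T}x=0$ implies $A^{\mathsf T}x=0$. So the range $W$ of $B$ contains the range of $A$.

The rest is Kruskal's permutation lemma, which we prove as in [21]. Call a subspace spanned by columns of $B$ a flat. Let $\alpha(L)$ and $\beta(L)$ count the columns of $A$ and of $B$ in a flat $L$. We show $\alpha(L)\ge\beta(L)$ by induction on the codimension of $L$ in $W$. The case $L=W$ is clear.

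In codimension one, write $L=\{y\in W:x^{\mathsf T}y=0\}$. Then

$$\|B^{\mathsf T}x\|_0=r-\beta(L)\le r-\operatorname{rank}A+1,$$

so (4) gives $r-\alpha(L)\le r-\beta(L)$.

In higher codimension, let $L_1,\dots,L_g$ be the flats that contain $L$ and have dimension $\dim L+1$. Then $g\ge2$. The sets $L_i\setminus L$ are disjoint and contain all columns of $B$ outside $L$. Therefore

$$\sum_i\alpha(L_i)-(g-1)\alpha(L)\le r=\sum_i\beta(L_i)-(g-1)\beta(L),$$

and the claim follows by induction.

Condition (2) for $|K|=1$ shows that $A$ has no zero column. The claim for $L=0$ then shows that $B$ has none. Summing over the one-dimensional flats forces $\alpha(L)=\beta(L)$ for each of them. Thus $B\in A\,\mathcal G(r)$.

(b) We have $d(K)\ge\min\{|K|,k_A\}$ and $\kappa(K)\ge\min\{|K|,k_\Omega\}$. So the left side of (2) is at least $\min\{|K|,k_A+k_\Omega-r\}$. By hypothesis,

$$k_A+k_\Omega-r\ge r-k_A+2\ge r-\operatorname{rank}A+2.$$

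Sharpness follows from a Vandermonde construction, as for Kruskal's inequality [19]. Let $m\le r<2m$ and $s=h=2r-2m+1$. Take distinct real numbers $x_1,\dots,x_{2r}$ and put $\gamma_k=\prod_{l\ne k}(x_k-x_l)^{-1}$. Then $\sum_k\gamma_kf(x_k)=0$ for every polynomial $f$ of degree at most $2r-2$. Set

$$a_k=(1,x_k,\dots,x_k^{m-1})^{\mathsf T},\qquad \boldsymbol\omega_k=\boldsymbol\omega'_k=\gamma_k(1,x_k,\dots,x_k^{h-1})^{\mathsf T}.$$

The first $r$ sources give the same data as the last $r$ with negated coefficients. They satisfy $2k_A+k_\Omega=2m+h=2r+1$.

(c) Here $d(K)=|K|$, so (2) says that $\kappa(\{k,l\})=2$ for all pairs. Both (3) and the inequality $\kappa(\{k,l\})\le1$ say that, possibly after exchanging $k$ and $l$,

$$\boldsymbol\omega_l=\lambda\boldsymbol\omega_k,\qquad\boldsymbol\omega'_l=\mu\boldsymbol\omega'_k\qquad\text{for some }\lambda\in\mathbb C,\ \mu\in\mathbb R\text{ with }|\lambda|=|\mu|.$$

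Suppose that this holds. If $\mu=0$, the column $a_l$ is arbitrary. Otherwise rescale $a_l$ so that $\lambda=\mu=\pm1$. Multiplying $[a_k,a_l]$ on the right by any real matrix $Q$ with $Q\operatorname{diag}(1,\mu)Q^{\mathsf T}=\operatorname{diag}(1,\mu)$ preserves the data. Such $Q$ need not lie in $\mathcal G(2)$, so $A$ is not essentially unique. ∎

### B. Proof of Theorem 2

Let $\Phi_r$ be the real polynomial map $(A,\Omega_1,\dots,\Omega_p)\mapsto(C_1,\dots,C_p)$. Its domain has dimension $r(n+2)$.

#### B.1 Non-uniqueness

Let $r>R^*$. Suppose first that $r\le\binom{m+1}2$, or that $s=0$ and $r\le m^2$. Then a generic $A$ and the data determine the $\Omega_j$. Near a point where the differential of $\Phi_r$ has maximal rank, the fibre is a manifold of dimension at least $r(n+2)-N>2r$. Column rescalings account for only $2r$ dimensions. Hence inequivalent matrices $B$ arbitrarily close to $A$ yield the same data.

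In the remaining case $r>\binom{m+1}2$. Every $B$ near a generic $A$ can then represent all symmetric matrices. If $h=0$ or $r\ge m^2$, the Hermitian data impose no restriction on such $B$ either. Otherwise, apply the first case to the Hermitian data alone, using $r>R(0,h)$. This proves (a).

#### B.2 Reduction to a rank computation

The image of the differential of $\Phi_r$ is a sum of $r$ subspaces, one for each source. Each has dimension at most $n$, by the scaling invariance. Call $r$ *regular* if the differential has rank $rn$ at some point. If $r$ is regular, then so is every smaller number.

We use two published results. Let $X\subset\mathbb P^M$ be an irreducible complex projective variety of dimension $e$ that lies in no hyperplane. Its $r$-th secant variety is the closure of the union of the spans of $r$ points of $X$.

* **Massarenti and Mella [17, Theorem 1.5].** Suppose that the Gauss map $x\mapsto T_xX$ is generically finite, and that the $(r+1)$-th secant variety has dimension $(r+1)(e+1)-1$. Then a general point of the $r$-th secant variety lies on exactly one $(r-1)$-plane spanned by $r$ points of $X$.
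* **Trisecant lemma [20, Proposition 2.6].** If $r\le M-e$, the span of $r$ general points of $X$ contains no other point of $X$.

The hypotheses of the first result imply $r\le M-e$. Under them, a general sum of $r$ vectors of the cone over $X$ therefore has no other expression as such a sum, up to order. Expressions with linearly dependent summands are excluded, since those sums lie in a smaller secant variety.

**Lemma 1.** *If $r+1$ is regular, then with $r$ sources $A$ is generically essentially unique.*

*Proof.* Let $h\ge1$. Let $X\subset\mathbb P^{N-1}$ be the projectivized closure of the set of vectors

$$(\omega\otimes aa^{\mathsf T},\ \eta\otimes ab^{\mathsf T},\ \zeta\otimes bb^{\mathsf T}),\qquad a,b\in\mathbb C^m,\quad\omega,\zeta\in\mathbb C^s,\quad\eta\in\mathbb C^h.\tag{5}$$

It is irreducible, lies in no hyperplane, and has dimension at most $n-1$.

The conditions $b=\bar a$, $\zeta=\bar\omega$, $\eta=\bar\eta$ define a real form of the parameter space. The map that sums $r$ vectors (5) is the complexification of $\Phi_r$. Regularity of $r+1$ therefore gives $\dim X=n-1$ and the required dimension of the secant variety.

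We check the Gauss map. Let $\mathcal T$ be the tangent space of the cone at a general point (5). The matrices in its middle component span $\{\dot ab^{\mathsf T}+a\dot b^{\mathsf T}\}$, and this space determines the lines $\mathbb Ca$ and $\mathbb Cb$. Fix representatives $a,b$ and nonzero covectors with

$$f(a)=f'(b)=0,\qquad g(a)=g'(b)=1.$$

Applying $f\otimes g$ to the matrices of the first component, and $f\otimes g'$ to those of the second, maps $\mathcal T$ onto the line $\mathbb C(\omega,\eta)$. Applying $g\otimes f'$ to the second and $g'\otimes f'$ to the third gives the line $\mathbb C(\eta,\zeta)$. Since $\eta\ne0$, these lines determine $(\omega,\eta,\zeta)$ up to one scalar. So the Gauss map is generically injective.

The two cited results now show that the $r$ summands are unique outside a proper algebraic subset of the complex parameters. This subset meets the real form in a proper real algebraic subset. Each summand determines its line $\mathbb Ca_k$, which proves the claim.

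If $h=0$, keep only the first component of (5). Then $\Phi_r$ is itself holomorphic, and the argument applies with complex dimensions $N/2$ and $n/2$. The matrices in $\mathcal T$ span $\{\dot aa^{\mathsf T}+a\dot a^{\mathsf T}\}$, which determines $\mathbb Ca$, and $f\otimes g$ recovers $\mathbb C\omega$. ∎

#### B.3 A combinatorial criterion for regularity

Specializing each source to a single matrix is a classical device [12, 18]. On its own it loses one complex equation for each pair of sources placed in the same matrix. We recover that equation in another matrix, by giving each source a second, very small coefficient.

Put $q=m-1$ and $\varphi(t)=qt-\binom t2$. The function $\varphi$ is nondecreasing on $\{0,\dots,m\}$. Call the indices $j=1,\dots,p$ *slots*. Set $\nu_j=2$ for a symmetric slot and $\nu_j=1$ for a Hermitian slot. For fixed $r$, the *capacity* of slot $j$ is

$$c_j=\binom m2-\frac{\nu_j(r-m)}2.$$

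It equals $\binom{m+1}2-r$ or $(m^2-r)/2$, respectively. Direct calculation gives

$$\binom m2-\varphi(t)=\binom{m-t}2,\qquad 2\sum_jc_j-2qr=N-nr.\tag{6}$$

An *allocation* is a finite ordered set of indices $k$, each with two different slots $\pi(k)$ and $\sigma(k)$. Put $G_j=\pi^{-1}(j)$ and $t_j=|G_j|$. Let $\Gamma_j$ be the set of pairs $k<l$ with $\pi(k)=\pi(l)$ and $\sigma(k)=j$. We view $\Gamma_j$ as a graph on the endpoints of its pairs. None of these vertices lies in $G_j$.

The allocation is *admissible* if every slot $j$ satisfies two conditions:

1. $\varphi(t_j)+|\Gamma_j|\le c_j$.
2. There are integers $v,w\ge0$ with $t_j+v+w\le m$ such that $\Gamma_j$ is a vertex-disjoint union of two graphs with at most $v$ vertices each. In the second graph, which may be empty, every vertex has fewer than $w$ smaller neighbours.

Deleting indices preserves admissibility. So does uniting admissible allocations that use disjoint sets of slots.

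**Lemma 2.** *If there is an admissible allocation with at least $r$ indices, then $r$ is regular.*

*Proof.* We may assume that the indices are $1,\dots,r$.

*Step 1: the annihilator.* A real linear functional on the data space is uniquely of the form $\sum_j\Re\operatorname{tr}(P_j^{\mathsf T}C_j)$, with $P_j$ symmetric or Hermitian according to the slot. Put $F_j(x,y)=x^{\mathsf T}P_jy$ for $j\le s$, and $F_j(x,y)=x^{\mathsf T}P_j\bar y$ for $j>s$. In both cases $F_j$ is complex linear in $x$, and

$$|F_j(x,y)|=|F_j(y,x)|.$$

On the data (1) the functional takes the value $\sum_{j,k}\Re\bigl(\omega_{jk}F_j(a_k,a_k)\bigr)$. Differentiating in $\omega_{jk}$ and in $a_k$ shows that it annihilates the image of the differential exactly when

$$F_j(a_k,a_k)=0\ \text{ for all }j,k,\qquad\sum_j\omega_{jk}F_j(\cdot,a_k)=0\ \text{ for all }k.\tag{7}$$

It suffices to find parameters for which (7) has a solution space of real dimension at most $N-nr$.

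*Step 2: one slot.* Let $L_j(A)$ be the space of forms $F$ of the type of slot $j$ that satisfy

$$F(\cdot,a_k)=0\ \ (k\in G_j),\qquad F(a_k,a_l)=0\ \ ((k,l)\in\Gamma_j),\qquad F(a_k,a_k)=0\ \ (\text{all }k).$$

We claim that for generic $A$,

$$\dim_{\mathbb R}L_j(A)\le2\bigl(c_j-\varphi(t_j)-|\Gamma_j|\bigr).\tag{8}$$

By semicontinuity it is enough to find one such $A$, which may depend on $j$. Write $t=t_j$, and let $e_1,\dots,e_m$ be the standard basis. Assign the last $t$ basis vectors to $G_j$. The first set of conditions then leaves an arbitrary form on $\operatorname{span}(e_1,\dots,e_{m-t})$. These forms make up a space of real dimension $2\binom{m-t}2+\nu_j(m-t)$.

Take $v,w$ from condition 2, and put $Z=\operatorname{span}(e_{v+1},\dots,e_{v+w})$. Assign distinct vectors among $e_1,\dots,e_v$ to the vertices of the first graph. Assign $x_i=e_i+z_i$ to the $i$-th smallest vertex of the second graph, where $z_i\in Z$ and any $w$ or fewer of the $z_i$ are independent.

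The values of $F$ on all edges and vertices of $\Gamma_j$ can now be prescribed freely, with real values at the vertices in the Hermitian case. To see this, first choose $F$ on $\operatorname{span}(e_1,\dots,e_v)$ to fit the first graph, and set $F=0$ on $Z\times Z$. Then choose the linear functionals $F(\cdot,e_i)|_Z$ in the order $i=1,2,\dots$. For $l<i$,

$$F(x_l,x_i)=F(z_l,e_i)+\text{terms already fixed}.$$

Likewise, $F(x_i,x_i)$ is a fixed term plus $2F(z_i,e_i)$ or $2\Re F(z_i,e_i)$. So step $i$ prescribes a linear functional on at most $w$ independent vectors, which is possible.

The conditions from the edges and vertices of $\Gamma_j$ are therefore independent. Choose the remaining $a_k$ one at a time. A nonzero symmetric or Hermitian form has $F(a,a)\ne0$ for some $a$. Hence each choice can lower the real dimension by $\nu_j$, as long as the space is nonzero. Here we use that in a symmetric slot all conditions are complex linear. The final dimension is

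$$2\binom{m-t}2+\nu_j(m-t)-2|\Gamma_j|-\nu_j(r-t)=2\bigl(c_j-\varphi(t)-|\Gamma_j|\bigr),$$

since this number is nonnegative by condition 1. This proves (8).

*Step 3: degeneration.* Fix an $A$ that satisfies (8) for all $j$. For $\varepsilon>0$ set

$$\omega_{\pi(k),k}=1,\qquad\omega_{\sigma(k),k}=\varepsilon^k,$$

and let all other coefficients vanish. Let $\mathcal N_\varepsilon$ be the solution space of (7). Choose a sequence $\varepsilon\to0$ along which these spaces have constant dimension and convergent orthonormal bases. The limit space $\mathcal N_0$ has the same dimension.

On $\mathcal N_\varepsilon$ we have $F_{\pi(k)}(\cdot,a_k)=-\varepsilon^kF_{\sigma(k)}(\cdot,a_k)$. Hence $F_{\pi(k)}(\cdot,a_k)=0$ on $\mathcal N_0$. For $k<l$ in the same set $G_j$, the same equations give

$$\varepsilon^k|F_{\sigma(k)}(a_l,a_k)|=|F_j(a_l,a_k)|=|F_j(a_k,a_l)|=\varepsilon^l|F_{\sigma(l)}(a_k,a_l)|.$$

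Divide by $\varepsilon^k$ and pass to the limit. This gives $F_{\sigma(k)}(a_l,a_k)=0$ on $\mathcal N_0$, whatever the types of the slots involved. Thus $\mathcal N_0\subseteq\bigoplus_jL_j(A)$.

Finally, $\sum_j|\Gamma_j|=\sum_j\binom{t_j}2$ and $\sum_jt_j=r$. By (8) and (6),

$$\dim\mathcal N_\varepsilon=\dim\mathcal N_0\le2\sum_jc_j-2qr=N-nr.\qquad∎$$

#### B.4 Construction of allocations

**Lemma 3.** *Let $r\ge m$, and let all capacities be nonnegative. Any set $J$ of $\ell\ge2$ slots carries an admissible allocation with at least*

$$\frac1q\sum_{j\in J}c_j-\ell-\delta$$

*indices, where $\delta=0$ if $r\le m^2/3$, and $\delta=q/3$ otherwise.*

*Proof.* Number the slots of $J$ cyclically, so that at most one symmetric slot directly follows a Hermitian one. Let $\psi$ be the piecewise linear interpolation of $t\mapsto\binom t2$ on $[0,m]$, and extend $\varphi$ by $\varphi(t)=qt-\psi(t)$. Then $\psi$ is nondecreasing, $\psi\le\varphi$, and $\binom m2-\varphi(t)=\psi(m-t)$. Moreover, $\varphi$ is an increasing bijection from $[0,q]$ onto $[0,\binom m2]$.

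Since $0\le c_j\le\binom m2$, the maps

$$f_j(\tau)=\varphi^{-1}\bigl(\max\{c_j-\psi(\tau),0\}\bigr)$$

send $[0,q]$ continuously into itself. Their composition around the cycle has a fixed point. So there are $\tau_j\in[0,q]$ with $\tau_j=f_j(\tau_{j-1})$ for all $j$. They satisfy

$$q\sum_j\tau_j=\sum_j\bigl(\varphi(\tau_j)+\psi(\tau_{j-1})\bigr)\ge\sum_jc_j.$$

We shall take $\sigma(k)=j+1$ on $G_j$. Condition 1 then reads

$$\varphi(t_j)+\binom{t_{j-1}}2\le c_j.\tag{9}$$

For $t_j\le q$, this implies $\binom{t_{j-1}}2\le\binom{m-t_j}2$, and hence $t_j+t_{j-1}\le m$. So condition 2 follows, with $v=t_{j-1}$ and $w=0$.

If $\psi(\tau_{j-1})\le c_j$ for all $j$, then $t_j=\lfloor\tau_j\rfloor$ satisfies (9), and rounding loses at most $\ell$.

Suppose instead that $\psi(\tau_{j-1})>c_j$ for some $j$, so that $\tau_j=0$. Since $\psi(\tau_{j-1})\le\varphi(\tau_{j-1})\le c_{j-1}$, slot $j-1$ is Hermitian and slot $j$ is symmetric. There is only one such $j$. Put $y=m-\varphi^{-1}(c_{j-1})$. Then $\tau_{j-1}\le m-y$ and $\psi(y)=(r-m)/2$. Thus $c_j=\binom m2-2\psi(y)$, and

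$$\binom m2-\psi(m-y)-2\psi(y)<0.$$

At integers $y$ the left side equals $y(2m+1-3y)/2$, and it is linear in between. Hence $y>y_0:=\lfloor(2m+1)/3\rfloor\ge(2m-1)/3$. It follows that

$$\tau_{j-1}<\frac{m+1}3,\qquad r\ge m+y_0(y_0-1)\ge\frac{4m^2-m+4}9>\frac{m^2}3.$$

Set $t_{j-1}=0$ and round all other $\tau_i$ down. Then (9) holds in every slot, and the loss is at most $\ell-1+(m+1)/3\le\ell+q/3$. ∎

#### B.5 Proof of part (b)

If $s\ge1$, the number $R=R(s,h)$ is a weighted average of $\binom{m+1}2$ and $R(0,h)$, with positive weights $2s$ and $2q+h$. If $R(0,h)>R$, then $R(0,h)>\binom{m+1}2$, so $h\ge2$, and it suffices to prove the assertion for the Hermitian matrices alone.

We may thus assume $R^*=R$. Then $R\le\binom{m+1}2$ if $s\ge1$, and $R<m^2$ in every case. So capacities are nonnegative for any number of sources up to $R$.

We also need the following bounds:

$$p\le q\quad\Longrightarrow\quad pm/4<R(s,h)\le m^2/3.\tag{10}$$

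For the lower bound, use $N\ge pm^2$ and $n\le4q$. For the upper bound, note that $m\ge3$, so $N\le(4s+3h)m^2/3$, while $n\ge4s+3h$.

If $r<m$, Theorem 1 gives generic uniqueness, because (3) generically fails when $p\ge2$. Otherwise put $r'=r+1$, and compute the capacities with $r'$. By (6) and $n\ge2q+p$,

$$\frac1q\sum_jc_j-r'=\frac{n(R-r')}{2q}\ge\min\Bigl\{p+\frac{p^2}{2q},\ p+2q\Bigr\}.\tag{11}$$

If $p\le q$, then $\delta=0$ in Lemma 3, by (10). If $p>q$, the right side of (11) exceeds $p+q/3$. In both cases Lemma 3, applied to all slots, gives an admissible allocation with at least $r'$ indices. Lemmas 2 and 1 complete the proof. ∎

### C. Proof of Theorem 3

Lemma 3 loses up to one index per slot through rounding. To avoid this, we pass the rounding errors along the cycle, by sending a few pairs two slots ahead.

**Lemma 4.** *Let $q\ge100$ and $18m\le r\le m^2/3$. Any set $J$ of $\ell$ slots of one type, with $3\le\ell\le q$, carries an admissible allocation with at least $\frac1q\sum_{j\in J}c_j-2$ indices.*

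*Proof.* Let $c$ be the integer part of the common capacity, and put $t=\lfloor c/q\rfloor$. Since $c\ge\binom{m+1}2-r\ge m(m+3)/6$, we have $c/q>(m+4)/6$. Also $2c/q\le m-(r-m)/q$. Hence

$$6t\ge q,\qquad t\ge17,\qquad2t+17\le m.\tag{12}$$

For $j=1,\dots,\ell$ define

$$t_j=\Bigl\lfloor\frac{jc}q\Bigr\rfloor-\Bigl\lfloor\frac{(j-1)c}q\Bigr\rfloor\in\{t,t+1\},\qquad\rho_j=jc-q\Bigl\lfloor\frac{jc}q\Bigr\rfloor\in[0,q).$$

From now on, read subscripts modulo $\ell$. Then

$$qt_j+\rho_j-\rho_{j-1}\le c.\tag{13}$$

Indeed, equality holds for $j\ge2$, and the left side is $c-\rho_\ell$ for $j=1$. Define integers $u_j$ by

$$u_{j-1}=q-\rho_j+\binom{t+1}2-\binom{t_j}2.$$

By (12),

$$0\le u_j\le q+t\le7t\le14t-105=(t-1)+\dots+(t-14).$$

Hence $u_j$ is a sum of at most $14$ distinct numbers from $\{1,\dots,t-1\}$: take the largest numbers while they fit, and then the remainder.

Let $G_j$ have $t_j$ indices. Its $i$-th largest index is the smaller member of exactly $i-1$ pairs in $G_j$. We can therefore choose at most $14$ indices of $G_j$ that are the smaller members of exactly $u_j$ pairs in total. Put $\sigma(k)=j+2$ for these indices, and $\sigma(k)=j+1$ for the rest of $G_j$. Since $\ell\ge3$, the slots $j,j+1,j+2$ are distinct.

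The graph $\Gamma_j$ consists of $\binom{t_{j-1}}2-u_{j-1}$ pairs in $G_{j-1}$ and $u_{j-2}$ pairs in $G_{j-2}$. In the latter graph, each vertex has at most $14$ smaller neighbours. By (12), condition 2 holds with $v=t+1$ and $w=15$. Condition 1 follows from (13):

$$\varphi(t_j)+|\Gamma_j|=qt_j-\binom{t_j}2+\binom{t_{j-1}}2-u_{j-1}+u_{j-2}=qt_j+\rho_j-\rho_{j-1}\le c.$$

Capacities are multiples of $1/2$, so $c\ge c_j-1/2$. The number of indices is therefore

$$\Bigl\lfloor\frac{\ell c}q\Bigr\rfloor\ge\frac1q\sum_{j\in J}c_j-\frac\ell{2q}-1\ge\frac1q\sum_{j\in J}c_j-2.\qquad∎$$

We now prove Theorem 3. Let $p\le q$ and $R=R(s,h)$. By (10), $R<\binom{m+1}2$, so the weighted average in B.5 gives $R^*=R$. For $p\le99$ the assertion is Theorem 2(b).

Let $p\ge100$ and $r'=\lfloor R\rfloor-4$. By (10), $18m\le r'\le m^2/3$. Compute the capacities with $r'$, and partition the slots into at most two sets as follows:

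* If neither $s$ nor $h$ equals $1$, partition the slots by type.
* Otherwise, pair the single slot with one slot of the other type, and let the remaining slots form the second set.

Each set either has two slots, or has at least three slots of one type. Apply Lemma 3 or Lemma 4, respectively. Each set loses at most $2$, so by (6) the union of the allocations has at least

$$\frac1q\sum_jc_j-4=r'+\frac{n(R-r')}{2q}-4\ge r'$$

indices. By Lemma 2, $r'$ is regular. If $r\le R-5$, then $r+1\le r'$ is regular as well, and Lemma 1 completes the proof. ∎
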